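# Delay as Batch Size: How Closely Can Asynchronous SGD Preserve the Mean-Square Stable Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Giladi et al. (2020) asked how to tune asynchronous SGD so that it has the same stable minima as synchronous SGD. Their answer concerns the expected iterate, which does not see sampling noise. For SGD, however, this noise can be what makes a minimum unstable.

**Contributions:** We answer the question with the noise included. We study mean-square stability of the linearized dynamics at interpolating minima, with independent minibatches, in any dimension and for arbitrary sample Hessians. For a constant delay $\tau$ and no momentum, we derive the exact stability condition. It shows that the delay acts like multiplying both the batch size and the learning rate by $1/\sin\frac{\pi}{4\tau+2}$. At every such minimum this locates the critical learning rate to within 10%, and no other rescaling has a better worst case. We then prove that time-invariant linear momentum cannot remove the remaining error: the set of stable minima determines the learning rate, batch size, delay and momentum. Finally, for a class of minima that includes Gaussian least squares, shifted momentum removes the error in the limit where its momentum parameter tends to one.

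## 1 Introduction

An overparameterized network has many global minima, and only some of them are stable for a given optimizer. Asynchronous training (A-SGD) changes this set, because each gradient is applied $\tau$ steps after it was requested.

Giladi et al. (2020) proposed this as an explanation for the generalization gap between A-SGD and synchronous training (S-SGD). They showed that the expected iterate is stable at a minimum of sharpness $a$ when $\eta a<2\sin\frac{\pi}{4\tau+2}$. They concluded that the learning rate $\eta$ should scale as $1/\tau$. They also introduced *shifted momentum*, and found numerically that it improves stability.

The expected iterate does not depend on the batch size, and it can tend to zero while its variance explodes. For this reason minima selection by SGD is usually studied through the second moment (Wu et al., 2018; Ma & Ying, 2021). Mulayoff & Michaeli (2024) found the exact mean-square threshold of S-SGD. It depends on the full covariance of the sample Hessians. To our knowledge, no corresponding result was available with delay. We therefore ask:

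> *With sampling noise taken into account, how closely can A-SGD be tuned to have the same stable minima as S-SGD?*

**Contributions**

All results concern linearized mean-square stability at interpolating minima, with independent minibatches.

- For a constant delay without momentum, we give a necessary and sufficient stability condition in closed form (Theorem 1).
- In that setting, dividing *both* the learning rate and the batch size by $1/\sin\frac{\pi}{4\tau+2}$ preserves the critical learning rate of every minimum to within 10%. This rule is optimal (Theorem 2). On the same hardware, asynchrony costs at most a factor $4/\pi$ (Corollary 3).
- Exact preservation is impossible for time-invariant linear methods. Two such methods with the same stable minima are identical (Theorem 5).
- As the momentum parameter tends to one, delay $\tau$ acts exactly like a batch multiplier of $2\tau$ under standard momentum, and of $\tau$ under shifted momentum. This holds at each minimum whose noise is aligned with its Hessian. At other minima it gives a sufficient condition for stability (Theorem 6).

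An analogy between delay and batch size is known from worst-case convergence bounds, up to constant factors (Arjevani et al., 2020; Stich et al., 2021; Mishchenko et al., 2022). Minima selection needs more: a two-sided comparison that holds at each individual minimum.

## 2 Theoretical Analysis

### 2.1 Preliminaries and Problem Setup

Let $x^*=0$ be an *interpolating* minimum, meaning that it minimizes the loss of every sample. Let $\mathbf H\succeq0$ be the Hessian of a random sample at $x^*$, with finite second moments. Define

$$H=\mathbb E\,\mathbf H,\qquad \mathcal C(X)=\mathbb E\big[(\mathbf H-H)X(\mathbf H-H)\big].$$

Throughout, $X$ is a real symmetric matrix and $\langle X,Y\rangle=\operatorname{tr}(XY)$. Directions in $\ker H$ are annihilated by $\mathbf H$ and do not move, so we remove them. We work in a basis where $H=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$.

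The linearized gradient requested at time $t\ge0$ is $g_t=\mathbf H_tx_t$, and $g_t=0$ for $t<0$. The $\mathbf H_t$ are independent averages of $b$ independent copies of $\mathbf H$, so their covariance is $\mathcal C/b$. A non-integer $b\ge1$ means a weighted average whose squared weights sum to $1/b$.

A *linear method* $(\eta,b,P)$ is the iteration

$$x_{t+1}=x_t-\eta\sum_{j\ge0}p_j\,g_{t-j},\qquad P(w)=\sum_{j\ge0}p_jw^j. \tag{1}$$

Here $\eta>0$, and $P$ is a real rational function with $P(1)=1$ and no poles in $|w|\le1$. For a momentum parameter $0\le m<1$, the main examples are:

| Method | $P(w)$ |
|---|---|
| S-SGD | $1$ |
| A-SGD | $w^\tau$ |
| A-SGD with standard momentum | $(1-m)w^\tau/(1-mw)$ |
| A-SGD with shifted momentum | $(1-m)w^\tau/(1-mw^{\tau+1})$ |

The class also contains Nesterov momentum and any finite, stable combination of momentum buffers.

**Definition 1 (Stability criterion).** A minimum is *stable* for a method if $\sum_t\mathbb E\|x_t\|^2<\infty$ for every $x_0$.

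S-SGD with learning rate $\gamma$ and batch size $B$ is stable if and only if $\gamma<\gamma^*(B)$, where

$$\frac1{\gamma^*(B)}=\max_{X\ne0}\frac{\operatorname{tr}(HXHX)+\langle X,\mathcal CX\rangle/B}{2\operatorname{tr}(HX^2)}. \tag{2}$$

This is the threshold of Mulayoff & Michaeli (2024), and Appendix A rederives it. Taking $X=e_1e_1^\top$ shows that $\gamma^*(B)\le2/a_1$. It is also clear from (2) that $\gamma^*(B)/B$ decreases with $B$.

### 2.2 Stability Analysis

Fix $\tau\ge1$ and put

$$N=2\tau+1,\qquad \phi_*=\frac{\pi}{2N},\qquad \beta=\frac1{\sin\phi_*}\approx\frac{4\tau+2}{\pi}.$$

For $h,k\in(0,2/\beta)$, define $\phi\in(0,\phi_*)$ by $2\sin\phi=\sqrt{hk}$, and let

$$D(h,k)=\frac{\cos\phi}{\cos N\phi}\Big(h+k-2\sqrt{hk}\,\sin N\phi\Big). \tag{3}$$

**Theorem 1 (Exact condition).** *A minimum is stable for A-SGD with learning rate $\eta$, batch size $b$ and delay $\tau$ if and only if $\eta a_1<2/\beta$ and*

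$$\frac{\eta^2}{b}\langle X,\mathcal CX\rangle<\sum_{i,j}D(\eta a_i,\eta a_j)\,X_{ij}^2\qquad\text{for all }X\ne0. \tag{4}$$

The first condition is that of Giladi et al. The second is a symmetric eigenvalue problem whose size does not depend on $\tau$. The proof is in Appendix B.

#### 2.2.1 The Interaction Between Learning Rate, Batch Size and Delay

Condition (4) couples all pairs of Hessian eigenvalues. Nevertheless, its distance from the synchronous condition is governed by one scalar function. Let

$$F(\phi)=\cos\phi\,\tan\Big(\frac\pi4-\frac{N\phi}2\Big),\qquad c_\tau=\min_{0\le\phi\le\phi_*}\big(F(\phi)+\beta\sin\phi\big). \tag{5}$$

**Theorem 2 (The optimal rule).** *Consider A-SGD with constant delay $\tau\ge1$, batch size $b$ and no momentum.*

*(a) Every minimum is*

$$\text{stable if }\ \beta\eta<c_\tau\,\gamma^*(\beta b),\qquad\text{unstable if }\ \beta\eta\ge\gamma^*(\beta b).$$

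*(b) We have $0.9<c_\tau<1$ for all $\tau$. Moreover, $c_1=\sqrt2-\frac12$ and $\lim_{\tau\to\infty}c_\tau=0.909\ldots$*

*(c) Suppose $B,c_-,c_+$ are positive constants such that every one-dimensional minimum is stable for $\eta<c_-\gamma^*(B)$ and unstable for $\eta>c_+\gamma^*(B)$. Then $c_-/c_+\le c_\tau$.*

The proof is in Appendix C. The harder half is instability. It combines an entrywise comparison of two kernels with a comparison in the positive semidefinite order.

**Implications:** To replace S-SGD with hyperparameters $(\gamma,B)$, where $B\ge\beta$, by A-SGD with delay $\tau$, take

$$\eta=\gamma\,\sin\frac{\pi}{4\tau+2},\qquad b=B\,\sin\frac{\pi}{4\tau+2}. \tag{6}$$

Then A-SGD admits no minimum that S-SGD rejects. It also admits every minimum that S-SGD would still admit at learning rate $\gamma/0.9$. The first formula in (6) is the rule of Giladi et al. The second makes it valid in the presence of noise.

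Giladi et al. contrast their universal rule for delay with the model-dependent rules observed for batch size (Shallue et al., 2019). Theorem 2 shows that, for mean-square stability, these are the same curve up to 10%. To see its shape, let $V=\max_X\langle X,\mathcal CX\rangle/(2\operatorname{tr}HX^2)$. By (2),

$$\max\Big(\frac{\beta a_1}2,\frac Vb\Big)\le\frac{\beta}{\gamma^*(\beta b)}\le\frac{\beta a_1}2+\frac Vb.$$

So the $1/\tau$ law begins only when $\beta a_1$ becomes comparable to $V/b$.

Round-robin training with $n$ workers has delay $\tau=n-1$. The same workers could instead run S-SGD with batch size $nb$, and learning rate $n\eta$ would give each gradient the same weight.

**Corollary 3 (Same hardware).** *For A-SGD without momentum and $n=\tau+1$, every minimum is stable if $n\eta<\frac\pi4\gamma^*(nb)$ and unstable if $n\eta\ge\gamma^*(nb)$. Neither constant can be improved uniformly over minima and delays.*

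**Varying delay:** A sufficient condition of the same form holds for irregular schedules, including partial synchronization. Suppose $g_s$ is applied after $\tau_s\in\{0,\dots,\tau\}$ steps, so that $x_t=x_0-\eta\sum_{s:\,s+\tau_s<t}g_s$.

**Proposition 4.** *For any such schedule that is independent of the data, a minimum is stable if $(2\tau+1)\eta<\gamma^*\big((2\tau+1)b\big)$.*

**Relation to previous results:** The noiseless threshold $2/\beta$ goes back to Levin & May (1976). The continuous-time analogue of the diagonal value $1/D(h,h)$ is the variance formula of Küchler & Mensch (1992). The off-diagonal values of $D$ are needed because sample Hessians need not commute.

#### 2.2.2 Can Momentum Close the Gap?

Momentum adds as many free parameters as we like, so one might hope to tune away the last 10%. This is impossible.

**Theorem 5 (The stable minima determine the method).** *If two linear methods $(\eta_1,b_1,P_1)$ and $(\eta_2,b_2,P_2)$ have the same stable minima in dimension two, then $\eta_1=\eta_2$, $b_1=b_2$ and $P_1=P_2$.*

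A method with delay has $P(0)=0$. It therefore never has exactly the stable minima of S-SGD, with or without momentum. Time invariance matters here. A server that discards stale gradients can reproduce S-SGD exactly, at the cost of wasted work (see Attia et al., 2024).

**Shifted momentum:** Exact agreement does return in a limit, for a natural class of minima. Call a minimum *aligned* if $\mathcal C(X)$ commutes with $H$ whenever $X$ does. This holds when the sample Hessians commute. It also holds for least squares with centered Gaussian features, where $\mathcal C(X)=HXH+\operatorname{tr}(HX)H$.

Define $\gamma^\circ(B)$ by (2), with $X$ restricted to commute with $H$. Then $\gamma^*(B)\le\gamma^\circ(B)\le2/a_1$.

**Theorem 6 (Large momentum).** *Let $\tau\ge1$. Put $\ell=2\tau$ for standard momentum and $\ell=\tau$ for shifted momentum. Fix a minimum, $b$ and $\eta$, with $\ell\eta a_1\ne2$. For all $m$ sufficiently close to $1$, the minimum is*

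$$\text{stable if }\ \ell\eta<\gamma^\circ(\ell b),\qquad\text{unstable if }\ \ell\eta>\gamma^\circ(\ell b).$$

*If the minimum is aligned, then $\gamma^\circ=\gamma^*$.*

**Implications:** If $n\eta<\gamma^*(nb)$, then $\tau\eta<\gamma^\circ(\tau b)$. Thus any minimum that $n$ synchronous workers admit without momentum is also admitted by $n$ asynchronous workers with enough shifted momentum, at the same weight per gradient. The factor $\pi/4$ of Corollary 3 disappears, although the required $m$ may depend on the minimum.

Alignment cannot be dropped from the last statement of the theorem. Take distinct $a_i$ near $1$ and $\mathcal C(X)=\sigma^2(v^\top Xv)vv^\top$, with $v=(1,\dots,1)$ and $\sigma$ large. Then $\gamma^\circ/\gamma^*$ is close to $d$.

**Relation to previous results:** Mitliagkas et al. (2016) recommend reducing standard momentum under asynchrony. Giladi et al. (2020) and Hakimi et al. (2019) report benefits from per-worker momentum. Theorem 6 quantifies the difference: in the limit, shifting the momentum halves the effective batch size.

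## 3 Examples

We report no experiments. The following cases follow directly from the theorems.

**A noisy scalar minimum.** Let $H=1$, and let the minibatch Hessian have variance $100$. Without delay, the threshold is $2/101\approx0.0198$. With $\tau=1$, condition (4) reads $100\eta<(1-\eta)(2+\eta)/(1+\eta)$, which gives a threshold of about $0.0194$. The first-moment criterion gives thresholds of $2$ and $1$. It predicts that the delay halves the threshold, while the mean-square threshold drops by 2%.

**Gaussian least squares.** Put $h_i=\eta a_i$ and $F_i=F(\arcsin(h_i/2))$. Here $\mathcal C$ preserves diagonal matrices, so by fact (F1) of Appendix A only diagonal $X$ matter in (4). Stability is then equivalent to

$$h_1<\frac2\beta,\qquad h_i<2bF_i\ \text{ for all }i,\qquad \sum_i\frac{h_i}{2bF_i-h_i}<1.$$

**Applying the rule.** For $\tau=32$ we have $\beta\approx41.4$. A momentum-free baseline with batch size 8192 corresponds to about 198 samples per worker.

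## 4 Discussion

**Motivation.** If stability influences which minimum is selected, then a rule for tuning A-SGD should preserve the stable set of the stochastic algorithm. Preserving that of its mean is not enough.

**Conclusions.** For linearized mean-square stability with constant delay and no momentum, rule (6) does this to within 10%, and no other rescaling does better. No linear method with delay does it exactly. Shifted momentum does it in the limit $m\to1$ at each aligned minimum.

**Future Directions.** Our results describe which minima are stable. They do not say which one a nonlinear trajectory reaches, or how well it generalizes. Almost-sure stability is a weaker requirement (Chemnitz & Engel, 2025), and we do not know whether it obeys a similar rule. It would also be useful to have a version of Theorem 2 for a fixed momentum such as $m=0.9$.

# Appendix

## A Stability Analysis for Linear Methods

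Write $\circ$ for the entrywise product, and PSD for positive semidefinite. For a PSD matrix $\kappa$, let $r(\kappa)$ be the spectral radius of the map $\mathcal T_\kappa X=\kappa\circ\mathcal C(X)$. By the Schur product theorem, $\mathcal T_\kappa$ preserves the PSD cone. We use two facts.

**(F1)** We have $r(\kappa)=\lim_j\|\mathcal T_\kappa^jY\|^{1/j}$ for any $Y\succ0$, since every $X$ lies between two multiples of $Y$. Hence $r(\kappa)\le r(\kappa')$ whenever $\kappa'-\kappa$ is PSD.

**(F2)** Suppose $\kappa$ is PSD, with nonnegative entries and a positive diagonal. Then

$$r(\kappa)=\max_X\frac{\langle X,\mathcal CX\rangle}{\sum_{\kappa_{ij}>0}X_{ij}^2/\kappa_{ij}},$$

where $X\ne0$ vanishes wherever $\kappa$ does. Indeed, $r(\kappa)$ is an eigenvalue of $\mathcal T_\kappa$ by the Perron–Frobenius theorem for cones (Berman & Plemmons, 1994, Chapter 1). Also, $\mathcal T_\kappa$ has the same spectrum as the self-adjoint map $X\mapsto\sqrt\kappa\circ\mathcal C(\sqrt\kappa\circ X)$, with entrywise square roots. In particular, among such matrices $r$ is monotone in each entry.

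For a linear method and $a>0$, define

$$\chi_a(w)=1-w+\eta a\,wP(w),\qquad G_a(w)=\frac{\eta wP(w)}{\chi_a(w)}=\sum_{j\ge1}\Gamma_j(a)w^j.$$

Call $a$ *admissible* if $\chi_a$ has no zero in $|w|\le1$. For admissible $a,a'$, let

$$K(a,a')=\sum_j\Gamma_j(a)\Gamma_j(a')=\int_{-\pi}^{\pi}G_a(e^{i\theta})\overline{G_{a'}(e^{i\theta})}\,\frac{d\theta}{2\pi}.$$

We also write $K$ for the Gram matrix $(K(a_i,a_j))_{ij}$. The next lemma is a form of the loop-gain criterion of stochastic control (Willems & Blankenship, 1971; Bamieh & Filo, 2020).

**Lemma 7.** *A minimum is stable if and only if every $a_i$ is admissible and $r(K)<b$.*

*Proof.* Let $\xi_t=(\mathbf H_t-H)x_t$. These are martingale differences. Solving (1) by generating functions gives

$$x_t=\bar x_t-\sum_{s<t}\Gamma_{t-s}(H)\,\xi_s.$$

Here $\bar x_t=\mathbb Ex_t$, and its $i$-th coordinate has generating function $x_{0,i}/\chi_{a_i}(w)$. Stability makes $\bar x_t$ square summable, so it forces admissibility. Assume admissibility from now on.

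Let $X_t$ and $\bar X_t$ be $\mathbb Ex_tx_t^\top$ and $\bar x_t\bar x_t^\top$, summed over $x_0=e_1,\dots,e_d$. Then

$$X_t=\bar X_t+\frac1b\sum_{s<t}\Gamma_{t-s}(H)\,\mathcal C(X_s)\,\Gamma_{t-s}(H).$$

The sum $\bar S=\sum_t\bar X_t$ is finite, and $\bar S\succeq I$. If $S=\sum_tX_t$ is finite, then $S=\bar S+\mathcal T_KS/b$. So $\mathcal T_KS\prec bS$, and (F1) gives $r(K)<b$.

Conversely, every partial sum $S'$ satisfies $S'\preceq\bar S+\mathcal T_KS'/b$. If $r(K)<b$, iterating this gives the finite bound $S'\preceq\sum_jb^{-j}\mathcal T_K^j\bar S$. ∎

For S-SGD, $a$ is admissible exactly when $\gamma a<2$, and $K(a,a')=\gamma/(a+a'-\gamma aa')$. Lemma 7 and (F2) then give (2).

## B Proof of Theorem 1

For A-SGD, $\chi_a=1-w+hw^{\tau+1}$ with $h=\eta a$. This polynomial has no zero in $|w|\le1$ if and only if $0<h<2\sin\phi_*$ (Levin & May, 1976). By Lemma 7 and (F2), it remains to show that

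$$K(a,a')=\eta^2/D(\eta a,\eta a').$$

Note that $D>0$, because $h+k\ge2\sqrt{hk}$ and $N\phi<\pi/2$. We reduce the computation to a boundary value problem, as is done for delay Lyapunov matrices (Kharitonov, 2013).

Let $y^h_t$ be the coefficients of $1/(1-w+hw^{\tau+1})$, with $y_t^h=0$ for $t<0$. Put $R_j=\sum_ty^h_{t+j}\,y^k_t$. We must show that $R_0=1/D(h,k)$. The recursions for $y^h$ and $y^k$ give

$$R_{j+1}=R_j-hR_{j-\tau}\quad(j\ge0),\qquad R_{j-1}=R_j-kR_{j+\tau}\quad(j\le0).$$

At $j=-1$ the first recursion has an extra term, $R_0=R_{-1}-hR_{-\tau-1}+1$. Combining this with the second recursion at $j=0$ gives

$$hR_{-\tau-1}+kR_\tau=1. \tag{7}$$

Set $u_j=R_j/\sqrt h$ and $v_j=R_{j-\tau-1}/\sqrt k$. For $0\le j\le\tau$ the recursions become

$$v_{j+1}=v_j+2\sin\phi\;u_j,\qquad u_{j+1}=u_j-2\sin\phi\;v_{j+1}.$$

Their general solution is $u_j=A\cos(\psi+(2j+1)\phi)$ and $v_j=A\sin(\psi+2j\phi)$. Comparing the coefficients of $\cos\psi$ and $\sin\psi$ verifies the identities

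$$v_0\cos N\phi=v_{\tau+1}\cos\phi-u_0\sin(N+1)\phi,$$

$$u_\tau\cos N\phi=u_0\cos\phi-v_{\tau+1}\sin(N-1)\phi.$$

Now $u_0=R_0/\sqrt h$ and $v_{\tau+1}=R_0/\sqrt k$, while (7) reads $h\sqrt k\,v_0+k\sqrt h\,u_\tau=1$. Therefore

$$\cos N\phi=R_0\Big[(h+k)\cos\phi-\sqrt{hk}\,\big(\sin(N+1)\phi+\sin(N-1)\phi\big)\Big].$$

The two sines sum to $2\sin N\phi\cos\phi$, so $R_0=1/D(h,k)$. ∎

## C Proofs of Theorem 2 and Corollary 3

For $h,k\in(0,h_*)$, where $h_*=2/\beta$, write

$$\omega=\sqrt{hk},\qquad \Delta=(\sqrt h-\sqrt k)^2,\qquad s=\frac{\omega}{h_*}=\beta\sin\phi,\qquad M=\frac{\cos\phi}{\cos N\phi}\ge1.$$

Since $F=(1-\sin N\phi)M$, formula (3) becomes

$$D=M\Delta+2\omega F. \tag{8}$$

### C.1 Two Scalar Bounds

**Lemma 8.** *For $0\le s<1$,*

$$M\le\frac{1+s^2/3}{1-s^2},\qquad q:=\frac{F}{1-s}\le1-\frac s5.$$

*Proof.* The function $1/M$ is an even polynomial of degree $2\tau$ in $s$. Its zeros are $\pm s_j$, where $s_j=\beta\sin((2j-1)\phi_*)$ for $1\le j\le\tau$. We have $1=s_1<s_2<\dots$, and

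$$(1-s^2)M=\prod_{j\ge2}(1-s^2/s_j^2)^{-1}.$$

This is convex in $s^2$ on $[0,1]$. It equals $1$ at $s=0$. At $s=1$ it equals $2\cos\phi_*\cot\phi_*/N\le4/\pi<4/3$. The first bound follows.

Next, $\sin N\phi$ is a polynomial of degree $2\tau+1$ in $s$. Hence $F$ is an affine function of $s$ plus a sum $\sum_j\alpha_j/(s-z_j)$. The poles are $z_j=\beta\sin\phi_j$, where $|\phi_j|<\pi/2$ and $\sin N\phi_j=-1$. They lie outside $[0,1]$, and their residues are $\alpha_j=2\beta\cos^2\phi_j/N>0$. Since $F$ vanishes at $s=1$,

$$q=\text{const}+\sum_j\frac{\alpha_j}{(s-z_j)(1-z_j)}.$$

Each summand is convex on $[0,1]$. Finally, $q(0)=1$ and $q(1)=\frac N2\sin\phi_*\le\pi/4<4/5$. The second bound follows. ∎

### C.2 Stability

For $\lambda>0$, let $c(\lambda)=\min_{[0,\phi_*]}(F+\lambda\sin\phi)$. The endpoint values give $c(\lambda)\le\min(1,\lambda/\beta)$. We claim that

$$\lambda\eta<c(\lambda)\,\gamma^*(\lambda b)\quad\Longrightarrow\quad\text{the minimum is stable.} \tag{9}$$

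Since $\gamma^*\le2/a_1$, the hypothesis gives $\eta a_1<2/\beta$. Write $c=c(\lambda)$. By (8),

$$D\ge c\Delta+2\omega(c-\lambda\sin\phi)=c(h+k)-\lambda hk.$$

So the right side of (4) is at least $2c\eta\operatorname{tr}(HX^2)-\lambda\eta^2\operatorname{tr}(HXHX)$. By (2) and the hypothesis, this exceeds $\eta^2\langle X,\mathcal CX\rangle/b$. This proves (9). Taking $\lambda=\beta$ gives the first half of part (a).

### C.3 Instability

Let $D_0=h+k-\beta hk=\Delta+2\omega(1-s)$. The kernel of S-SGD with learning rate $\beta\eta$ is $\beta\eta^2/D_0$. With kernels evaluated at the pairs $(\eta a_i,\eta a_j)$, we will prove that

$$r(1/D_0)\le r(1/D). \tag{10}$$

This suffices. If A-SGD is stable, then $\beta\eta a_1<2$ and $\eta^2r(1/D)<b$. By (10) and Lemma 7, S-SGD with hyperparameters $(\beta\eta,\beta b)$ is then stable, so $\beta\eta<\gamma^*(\beta b)$.

To prove (10), put $\rho=(h-k)/D_0$ and introduce the intermediate kernel

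$$\tilde\kappa=\frac1{D_0}\Big(1+\frac s5(1-2\rho^2)\Big).$$

**Step 1: $\tilde\kappa-1/D_0$ is PSD.** Let $y=h/(h_*-h)$ and $z=k/(h_*-k)$. Then

$$D_0=\frac{(h_*-h)(h_*-k)}{h_*}(y+z),\qquad \rho=\frac{y-z}{y+z}.$$

In particular $|\rho|<1$, so $\tilde\kappa>0$. Moreover,

$$\frac{1-2\rho^2}{y+z}=\frac{8yz}{(y+z)^3}-\frac1{y+z}=\int_0^\infty(1-2yt)e^{-yt}\,(1-2zt)e^{-zt}\,dt,$$

which is a Gram kernel. The remaining factor in $\tilde\kappa-1/D_0$ is $\frac15\cdot\frac{\sqrt h}{h_*-h}\cdot\frac{\sqrt k}{h_*-k}$, and multiplying by it keeps the kernel PSD. Since $1/D_0$ is PSD, so is $\tilde\kappa$. By (F1), $r(1/D_0)\le r(\tilde\kappa)$.

**Step 2: $\tilde\kappa\le1/D$ entrywise.** Since $1/(1-x)\ge1+x$ for $x<1$, it is enough to show that

$$\frac D{D_0}\le1-\frac s5(1-2\rho^2). \tag{11}$$

Fix $s$ and let $v=2\omega(1-s)/D_0\in(0,1]$. From (8) and $(h-k)^2=\Delta(\Delta+4\omega)$,

$$\frac D{D_0}=M(1-v)+qv,\qquad \rho^2=(1-v)\Big(1+\frac{1+s}{1-s}\,v\Big).$$

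The condition $\rho^2<1$ means $v>v_0:=2s/(1+s)$. The left side of (11) is affine in $v$ and the right side is concave. So it suffices to check $v=1$ and $v=v_0$.

At $v=1$, inequality (11) reads $q\le1-s/5$, which is Lemma 8. At $v=v_0$ we have $\rho^2=1$. After multiplying by $(1+s)^2$ and applying Lemma 8, it suffices that

$$1+\frac{s^2}3+2s(1+s)\Big(1-\frac s5\Big)\le(1+s)^2\Big(1+\frac s5\Big).$$

The right side minus the left side is $\frac s5\big(1-\frac83s+3s^2\big)$. This is nonnegative, because the quadratic has negative discriminant.

By (F2), $r(\tilde\kappa)\le r(1/D)$. This proves (10) and completes part (a).

### C.4 The Constant

Lemma 8 gives $F+s<1$ for $0<s<1$, so $c_\tau<1$. For $\tau=1$ we have $F+s=s/2+1/(1+s)$, whose minimum is $\sqrt2-\frac12$.

In general, put $x=\phi/\phi_*$ and $T=\tan\frac{\pi(1-x)}4\le1-x$. Then

$$F=T\cos(x\phi_*)\ge T-\tfrac12\phi_*^2x^2(1-x).$$

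The function $\log(\sin t/t)+t^2/6$ decreases on $(0,\pi)$, so $s\ge x+\frac16\phi_*^2x(1-x^2)$. Adding these bounds and using $\phi_*\le\pi/6$,

$$F+s\ge T+x+\frac{\phi_*^2}6\,x(1-x)(1-2x)\ge T+x-0.005.$$

Differentiation gives

$$\min_x(T+x)=1+t_0-\frac4\pi\arctan t_0=0.909\ldots,\qquad t_0=\sqrt{4/\pi-1}.$$

Hence $c_\tau>0.9$. As $\tau\to\infty$, $F+s$ converges uniformly to $T+x$. This proves part (b).

### C.5 Optimality

Let $\lambda=B/b$. Fix $\eta$ and $\phi\in(0,\phi_*)$. Choose a scalar minimum whose Hessian has mean $a$ and variance $\sigma^2$, where

$$h=\eta a=2\sin\phi,\qquad \eta^2\sigma^2/b=D(h,h)=2hF(\phi).$$

Any positive mean and variance can be realized by a finite data set, as in Appendix E. By (2),

$$\frac{\lambda\eta}{\gamma^*(\lambda b)}=F(\phi)+\lambda\sin\phi. \tag{12}$$

By Theorem 1 this minimum is unstable, and any decrease of $\sigma$ makes it stable. Hence $\lambda c_-\le F+\lambda\sin\phi\le\lambda c_+$ for every $\phi$.

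Letting $\phi$ tend to the two endpoints gives $\lambda c_+\ge\max(1,\lambda/\beta)$. On the other hand,

$$F+\lambda\sin\phi\le\max(1,\lambda/\beta)\,(F+\beta\sin\phi),$$

so $\lambda c_-\le\max(1,\lambda/\beta)\,c_\tau$. This proves part (c). ∎

### C.6 Proof of Corollary 3

Here $n=(N+1)/2$. Using $\tan t\ge t$ twice, for $0\le\phi\le\phi_*\le\pi/6$,

$$F+n\sin\phi\ge\frac\pi4\cos\phi+\frac12\sin\phi\ge\frac\pi4.$$

Stability now follows from (9) with $\lambda=n$.

Next, $\beta\ge n$. This is an equality for $\tau=1$, and it follows from $\beta\ge(4\tau+2)/\pi$ for $\tau\ge2$. Therefore $\gamma^*(\beta b)/\beta\le\gamma^*(nb)/n$, and instability follows from Theorem 2(a).

For sharpness, take $\lambda=n$ in (12). The ratio tends to $1$ as $\phi\to0$. As $\phi\to\phi_*$ it tends to $n/\beta$, which tends to $\pi/4$ as $\tau\to\infty$. ∎

## D Proof of Proposition 4

Condition on the schedule. Following Mania et al. (2017), let $\hat x_{t+1}=\hat x_t-\eta g_t$ with $\hat x_0=x_0$. Then

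$$\hat x_t=x_t-\eta\sum_{s\in I_t}g_s,\qquad I_t=\{s:\ s<t\le s+\tau_s\}.$$

For $s\in I_t$, the matrix $\mathbf H_s$ has not affected any iterate up to time $t$. So $\mathbf H_s$, $\mathbf H_t$ and $(x_s,x_t)$ are independent, and $\mathbb Eg_tg_s^\top=H\,\mathbb E[x_tx_s^\top]H$.

Let $S=\sum_{t<T}\mathbb Ex_tx_t^\top$. Expanding $\mathbb E\hat x_{t+1}\hat x_{t+1}^\top$ and summing over $t<T$ gives

$$0\preceq x_0x_0^\top-\eta(HS+SH)+\frac{\eta^2}b\,\mathcal C(S)+\eta^2H\Big(S+\sum_{t<T}\sum_{s\in I_t}\mathbb E[x_sx_t^\top+x_tx_s^\top]\Big)H.$$

We have $x_sx_t^\top+x_tx_s^\top\preceq x_sx_s^\top+x_tx_t^\top$, and each index occurs in at most $2\tau$ pairs. So the last bracket is at most $NS$. Taking the inner product with $S$ and using (2),

$$2\eta\Big(1-\frac{N\eta}{\gamma^*(Nb)}\Big)\operatorname{tr}(HS^2)\le x_0^\top Sx_0.$$

This bounds $S$ uniformly in $T$ and in the schedule. ∎

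## E Proof of Theorem 5

All sufficiently small $a>0$ are admissible for both methods. Indeed, by Rouché's theorem, $\chi_a$ has exactly one zero in a fixed disc of radius slightly larger than one, and this zero is $1+\eta a+O(a^2)$.

**Step 1: the stable minima determine $K/b$.** Take $H=\operatorname{diag}(a,a')$ with $a,a'$ small, and $\mathbf H=H+\zeta vv^\top$. Let $\zeta=\sigma\sqrt{L-1}$ on one of $L$ samples, and $\zeta=-\sigma/\sqrt{L-1}$ on the others. Then $\zeta$ has mean $0$ and variance $\sigma^2$. For large $L$, all sample Hessians are PSD.

Here $\mathcal C(X)=\sigma^2(v^\top Xv)vv^\top$ has rank one, so

$$r(K)=\sigma^2\sum_{i,j}v_i^2v_j^2K_{ij}.$$

By Lemma 7, the critical value of $\sigma$ determines this sum divided by $b$. Taking $v=(1,0)$, $(0,1)$ and $(1,1)$ gives $K_1(a,a')/b_1=K_2(a,a')/b_2$ for all small $a,a'$.

**Step 2: $K/b$ determines $b$ and the law of $G_a$.** Fix a small $a$. For each method, let $\mu$ be the law of $G_a(e^{i\theta})$ with $\theta$ uniform. It has compact support and no atoms. Since $G_{a+y}=G_a/(1+yG_a)$, for small real $y,y'$ we have

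$$K(a+y,a+y')=\sum_{j,l\ge0}(-y)^j(-y')^l\int z^j\bar z^l\,|z|^2\,d\mu(z).$$

So the measures $|z|^2\mu_1/b_1$ and $|z|^2\mu_2/b_2$ have the same complex moments. By the Stone–Weierstrass theorem they are equal. There is no atom at $0$, so $\mu_1/b_1=\mu_2/b_2$. Comparing total masses gives $b_1=b_2$, and hence $\mu_1=\mu_2$.

**Step 3: the law determines the method.** By Step 2, the function

$$U(\theta)=\frac1{G_a(e^{i\theta})}-a=\frac{e^{-i\theta}-1}{\eta P(e^{i\theta})}$$

has the same law for both methods. It vanishes only at $\theta=0$, where $U=-i\theta/\eta+O(\theta^2)$. Also, $U(-\theta)=\overline{U(\theta)}$.

Thus, for small $\delta>0$, the set $\{|U|\le\delta\}$ is an interval $[-\theta_\delta,\theta_\delta]$ on which $|U|$ increases strictly with $|\theta|$. The law of $U$ determines $\theta_\delta=\pi\Pr(|U|\le\delta)$. It also determines $U(\theta_\delta)$, which is the only point of its support with modulus $\delta$ and negative imaginary part.

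Hence $U_1=U_2$ on an interval. The rational functions $\eta_1P_1$ and $\eta_2P_2$ therefore coincide. Evaluating at $w=1$ gives $\eta_1=\eta_2$, and so $P_1=P_2$. ∎

## F Proof of Theorem 6

Let $\nu=1$ for standard momentum and $\nu=\tau+1$ for shifted momentum. In both cases $\ell=2\tau+1-\nu$. With $\epsilon=1-m$ and $h=\eta a$,

$$G_a(w)=\frac{\eta\epsilon\,w^{\tau+1}}{Q(w)},\qquad Q(w)=(1-w)(1-w^\nu)+\epsilon\big[w^\nu(1-w)+hw^{\tau+1}\big].$$

**The poles.** By Rouché's theorem, for small $\epsilon$ the polynomial $Q$ has $\nu+1$ zeros in $|w|<2$. Two lie near $1$, and one lies near each other $\nu$-th root of unity $\zeta$.

The latter occur only for shifted momentum. They are

$$\zeta\Big(1+\frac\epsilon\nu\Big(1+\frac h{1-\zeta}\Big)\Big)+O(\epsilon^2).$$

Since $\operatorname{Re}\frac1{1-\zeta}=\frac12$, their modulus is $1+\frac\epsilon\nu(1+\frac h2)+O(\epsilon^2)>1$.

For the zeros near $1$, write $w=e^y$ and divide $Q$ by $w^{(\nu+1)/2}$:

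$$4\sinh\frac y2\,\sinh\frac{\nu y}2+\epsilon\Big[he^{\ell y/2}-2e^{\nu y/2}\sinh\frac y2\Big]=0.$$

This forces $y=O(\sqrt\epsilon)$, and then $\nu y^2-\epsilon(1-\ell h/2)y+\epsilon h=O(\epsilon^2)$. Therefore

$$y_\pm=\pm i\sqrt{\frac{\epsilon h}\nu}+\frac{\epsilon(2-\ell h)}{4\nu}+O(\epsilon^{3/2}). \tag{13}$$

So for small $\epsilon$, $a$ is admissible if $\ell h<2$ and inadmissible if $\ell h>2$. Since $\gamma^\circ\le2/a_1$, this settles the case $\ell\eta a_1>2$. Assume from now on that $\ell\eta a_1<2$.

**The kernel.** Write $G_a$ as a sum of terms $A_j/(1-w/w_j)$ over these zeros, plus a remainder analytic in $|w|\le2$. Here $A_j=-\eta\epsilon w_j^\tau/Q'(w_j)$. On the unit circle, two such terms have inner product

$$\frac{A_j\overline{A_l}}{1-1/(w_j\overline{w_l})}. \tag{14}$$

At the zeros away from $1$ we have $A_j=O(\epsilon)$, so these terms have squared norm $O(\epsilon)$. At $w_\pm=e^{y_\pm}$ we have $Q'=2\nu y_\pm+O(\epsilon)$, so $|A_\pm|^2\sim\eta^2\epsilon/(4\nu h)$. The remainder is $O(\sqrt\epsilon)$ on $|w|=2$, and hence also on the unit circle.

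By (13) and (14), each of the two main terms has squared norm tending to $\eta^2/(2h(2-\ell h))$. Two main terms with different signs, or with different values of $a$, have inner product $O(\sqrt\epsilon)$. Consequently

$$K(a,a')\longrightarrow K^\circ(a,a')=\frac{\eta\,\mathbf 1_{a=a'}}{a+a'-\ell\eta aa'}.$$

**Conclusion.** The spectral radius is continuous, so $r(K)\to r(K^\circ)$. The matrices supported where $K^\circ>0$ are exactly those that commute with $H$. By (F2), $r(K^\circ)-b$ therefore has the sign of $\ell\eta-\gamma^\circ(\ell b)$. Lemma 7 gives the first claim.

Finally, let the minimum be aligned and let $\gamma<2/a_1$. Consider the S-SGD kernel and its restriction to pairs with $a=a'$. Their maps $\mathcal T$ agree on the matrices that commute with $H$. Both preserve this space, and it contains $I$. By (F1) they have the same spectral radius. Hence $\gamma<\gamma^*(B)$ if and only if $\gamma<\gamma^\circ(B)$. Both thresholds are at most $2/a_1$, so they are equal. ∎
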